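# Accurate energies suffice for diffusion and Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based diffusion models, classifier guidance and simulations with learned potentials follow the gradient of a function that is often trained or validated through its values. The standard guarantees require this gradient to be accurate. We prove that it need not be. For a diffusion model with arbitrary compactly supported data in $\mathbb R^d$, a root mean square energy error $\varepsilon$ gives a total variation error $\tilde O((\sqrt d+G)\varepsilon)$. Here $G$ measures the normalized score error, which may be as large as the score itself. For large $G\ge\sqrt d$, this rate is optimal up to a logarithm. For guidance by a classifier with excess cross-entropy $\varepsilon^2$ and normalized gradients of order $\sqrt d$, it replaces the known rate $\tilde O(\sqrt{d\varepsilon})$ by $\tilde O(\sqrt d\,\varepsilon)$. For general diffusions, four moments of the drift error suffice for a linear rate, and fewer do not. For Langevin dynamics we give a bound that holds at all times and involves no derivative of the error, no mixing assumption and no explicit dimension factor.

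## 1 Introduction

Many sampling algorithms are driven by the gradient of a learned scalar function. Classifier guidance adds the gradient of a learned log-probability to a diffusion model [8]. Energy-based diffusion models differentiate a learned log-density [9], and molecular simulations differentiate a learned potential [10]. Statistical learning theory controls the *values* of such functions, through a cross-entropy or a mean squared error. Sampling theory asks for accurate *gradients*. Since a small function can have a large gradient, the two theories do not fit together directly.

For classifier guidance, this question was taken up by Sahu, Banerjee and Wu [22]. They convert accuracy of values into accuracy of gradients using smoothness of the classifier, and the conversion costs a square root. We show that the sampler does not pay this cost, and we determine the rate that it achieves.

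The key observation is that a rapidly oscillating error in the energy changes the trajectories a great deal and their marginals very little. We therefore work with the backward Kolmogorov equation of the *learned* process and move the derivative from the error onto its solution. The main task is to estimate this solution under the *true* marginals, without comparing the two laws on paths.

### 1.1 Mathematical setup

We compare a true and a learned diffusion on $[0,T]$, started from the same law:
$$
dX_t=b_t(X_t)\,dt+\sqrt2\,dB_t,\qquad d\hat X_t=(b_t+u_t)(\hat X_t)\,dt+\sqrt2\,dB_t. \tag{1.1}
$$
Their marginals are $\rho_t$ and $\hat\rho_t$. In both of our applications the drift error is a gradient, $u_t=\nabla\varphi_t$.

In a *diffusion model*, $p_s$ is the density of $X^s=X^0+\sqrt{2s}\,Z$, where $X^0$ is a data point and $Z$ is an independent standard Gaussian. The true process goes from noise level $s_1$ down to $s_0>0$, with $\rho_t=p_{s_1-t}$ and $b_t=2\nabla\log\rho_t$. The learned process replaces $-\log p_s$ by an energy $E_s$.

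In *Langevin dynamics*, $b=-\nabla U$ and $b+u=-\nabla\hat U$. The error $\varphi=U-\hat U$ does not depend on time, and $T$ may be arbitrarily large.

### 1.2 Sampling goal

Girsanov's theorem bounds the relative entropy by
$$
\mathrm H(\rho_T|\hat\rho_T)\le\frac14\int_0^T\!\!\int|u_t|^2\,d\rho_t\,dt. \tag{1.2}
$$
**Our goal is to bound $\mathrm{TV}(\rho_T,\hat\rho_T)$ linearly in an average size of $\varphi$, without assuming that $\nabla\varphi$ is small.**

This cannot be done through (1.2). The error $\varphi(x)=\varepsilon\sin(x_1/\sqrt\varepsilon)$ has size $\varepsilon$ and a bounded Hessian, yet (1.2) and Pinsker's inequality give only $\sqrt\varepsilon$. For $\varphi(x)=\varepsilon\sin(x_1/\varepsilon)$, the resulting bound does not even tend to zero.

### 1.3 Summary of contribution

#### 1.3.1 Diffusion models and guidance

**Theorem 1.1** (see Theorem 2.1 and Proposition 3.1). *Suppose that at every noise level the energy error has standard deviation at most $\varepsilon$, and the norm of the score error is sub-Gaussian at scale $G/\sqrt s$. Then the sampling error is $\tilde O((\sqrt d+G)\varepsilon)$. For large $G$ it can be of order $\min\{1,G\varepsilon\}$, even when the data distribution is a point mass.*

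The true score has size at most of order $\sqrt{d/s}$. Taking $G$ of order $\sqrt d$ thus permits a score error as large as the score, and the worst-case sampling error is then $\min\{1,\sqrt d\,\varepsilon\}$ up to logarithms. Corollary 2.2 gives the consequence for classifiers trained by cross-entropy.

#### 1.3.2 The fourth moment of the drift error

Behind Theorem 1.1 is a dimension-free inequality for general diffusions, Theorem 2.4. When the true process has bounded curvature, it takes the form
$$
\mathrm{TV}(\rho_T,\hat\rho_T)\lesssim\|\varphi\|_{L^2}\bigl(1+\|\nabla\varphi\|_{L^4}^2\bigr),
$$
with suitable weights in time. Proposition 3.2 shows that the product term is sharp up to logarithms, and that the linear rate fails under an $L^p$ bound with $2\le p<4$.

#### 1.3.3 Langevin dynamics at all times

The examples that force $\nabla\varphi$ into these bounds move quickly in time. For a fixed learned potential, the gradient can be removed altogether.

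**Theorem 1.2** (see Theorem 2.6 and Proposition 3.4). *For Langevin dynamics on a torus with a warm start, $\sup_T\mathrm{TV}(\rho_T,\hat\rho_T)$ is controlled by an exponentially weighted mean square of $\varphi$ under two measures. These are the Gibbs measure and the measure recording where the true process dissipates entropy. The second measure cannot be omitted, and the exponential rate at which overestimated energies are penalized cannot be lowered.*

Theorem 2.6 also gives a derivative-free bound for annealing schedules.

### 1.4 Organization of the article

Section 2 states and proves the upper bounds. Section 3 contains the lower bounds, whose proofs are independent of those in Section 2. Section 4 discusses what remains open. Standard facts about diffusions are collected in Appendix A.

### 1.5 Related work

**Sampling with learned scores.** Analyses of diffusion models usually assume an $L^2$-accurate score [17, 6, 3]; see [5] for (1.2) at the level of Fokker–Planck equations. The closest result to ours is [22]. Under smoothness assumptions on the classifier, it shows that an excess cross-entropy $\varepsilon^2$ gives a guidance field with mean squared error $\tilde O(d\varepsilon)$. Through (1.2), this contributes $\tilde O(\sqrt{d\varepsilon})$ in total variation. Our bound is linear in $\varepsilon$ and does not involve second derivatives of the classifier. It concerns the continuous-time sampler. Other works exploit learned values by changing the algorithm, through Metropolis corrections [9] or backtracking [20].

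**Stability in weak norms.** Galeati and Ling [11] prove stability of SDEs in negative Sobolev norms of the drift, under Lebesgue integrability conditions that depend on the dimension. Our norms are taken under the true marginals, which is where a learning guarantee applies, and our exponents do not depend on the dimension. Duality with the backward equation is applied to diffusion models in [19], with $L^2$ score errors. The fact that $\rho_t$-divergence-free fields leave the marginals unchanged is discussed in [13].

**Learned potentials.** Uniformly small energy errors preserve functional inequalities [12] and hitting time bounds [23]. Stability of symmetric diffusion semigroups in their coefficients is studied in [7]. Average errors are less forgiving. Failures are observed in [10], and Ananth and Yue [1] construct kinetic failures for potentials with controlled energy and force errors. Ruoff [21] stresses that a test error can hide errors at transition states. Theorem 2.6 supplies a test measure that accounts for them.

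**Borrowed tools.** The first part of Lemma 2.10 is a form of the thermodynamic uncertainty relation [15, 18], and its second part uses the duality argument of Bobkov and Götze [4]. The mechanism in Proposition 3.1 is known in physics as stochastic Stokes drift [14].

## 2 Theoretical results: stability of marginals under energy errors

**Setting and notations.** The state space $\mathcal X$ is $\mathbb R^d$ or a flat torus of any size. We identify measures with their densities and write $C,c$ for positive absolute constants.

A vector field is *regular* if $[0,T]$ splits into finitely many intervals on each of which the following holds: the field and all its space derivatives are continuous up to the endpoints, and the derivatives of order at least one are bounded. Throughout, $\rho_t>0$, the law $\rho_0$ has moments of all orders, and $b$, $u$ and $\nabla\log\rho_t$ are regular. These assumptions justify differentiation and integration by parts. Their constants enter none of our bounds.

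Set
$$
v_t=b_t-\nabla\log\rho_t,\qquad D_t=\partial_t+v_t\cdot\nabla,\qquad \mathcal A_t=\Delta+\nabla\log\rho_t\cdot\nabla .
$$
We write $\iint F$ for $\int_0^T\!\int F_t\,d\rho_t\,dt$, and
$$
\tau=T-t,\qquad \|F\|_*^2=\iint \frac{|F|^2}{\tau}.
$$
A *test function* is a smooth $g$ with bounded derivatives and $|g|\le1/2$. We associate with it $g_t(x)=\mathbb E[g(\hat X_T)\mid\hat X_t=x]$. By Appendix A,
$$
D_tg_t+\mathcal A_tg_t=-u_t\cdot\nabla g_t,\qquad \frac d{dt}\int F_t\,d\rho_t=\int D_tF_t\,d\rho_t. \tag{2.1}
$$
Since $\int g_0\,d\rho_0=\int g\,d\hat\rho_T$, it follows that
$$
\mathrm{TV}(\rho_T,\hat\rho_T)=\sup_g\Big|\iint D_tg\Big|. \tag{2.2}
$$

**Statement of the results.** We begin with diffusion models. To include conditional sampling, let the compactly supported data point $X^0$ carry a label $Y$ with finitely many values, each of positive probability. The unconditional case is that of a constant label.

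For each $y$, let $E_s(\cdot,y)$ be an energy with regular gradient. Denote by $\hat p(\cdot|y)$ the law at time $s_1-s_0$ of
$$
d\hat X_t=-2\nabla E_{s_1-t}(\hat X_t,y)\,dt+\sqrt2\,dB_t,\qquad \hat X_0\sim p_{s_1}(\cdot|y).
$$
The energy error is
$$
\delta_s(x,y)=E_s(x,y)+\log p_s(x|y)-k_s(y),
$$
where the constants $k_s(y)$ are arbitrary and measurable in $s$. The energy thus need not be normalized.

**Theorem 2.1.** *Let $0<\varepsilon\le1\le G$. Assume that for all $s\in[s_0,s_1]$,*
$$
\mathbb E\,\delta_s(X^s,Y)^2\le\varepsilon^2,\qquad \mathbb E\exp\Big(\frac{s|\nabla\delta_s(X^s,Y)|^2}{G^2}\Big)\le2 .
$$
*Then, with $L=1+\log(s_1/s_0)+\log(G/\varepsilon)$,*
$$
\mathbb E\,\mathrm{TV}\big(p_{s_0}(\cdot|Y),\hat p(\cdot|Y)\big)\le CL(\sqrt d+G)\,\varepsilon .
$$
*If $\nabla^2\log p_s(\cdot|y)\preceq (K/s)I$ for some $K\ge0$ and all $s,y$, then $\sqrt d$ may be replaced by $\sqrt K$.*

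Classifier guidance corresponds to $E_s(x,y)=-\log p_s(x)-\log\hat q_s(y|x)$. Here $\hat q_s$ is a probabilistic classifier estimating $q_s(y|x)=\mathbb P(Y=y\mid X^s=x)$.

**Corollary 2.2.** *Assume that for all $s\in[s_0,s_1]$ we have $\hat q_s\ge\gamma>0$, $\sqrt s\,|\nabla\log\hat q_s|\le G_0$, and*
$$
\mathbb E\log\frac{q_s(Y|X^s)}{\hat q_s(Y|X^s)}\le\varepsilon_0^2 .
$$
*Then Theorem 2.1 applies with $G=5(G_0+\sqrt d)$ and $\varepsilon=\varepsilon_0\sqrt{2+\log(1/\gamma)}$, provided $0<\varepsilon\le1$.*

**Remark 2.3.** The floor $\gamma$ costs only a logarithm. Mixing $\hat q_s$ with the uniform distribution on labels, with weight $\varepsilon_0^2\le1/2$, adds at most $2\varepsilon_0^2$ to the cross-entropy and does not increase $|\nabla\log\hat q_s|$. Errors from initialization and from discretizing the learned SDE add to the bound by the triangle inequality. The step size needed for the latter may depend on the smoothness of the learned drift.

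We deduce Theorem 2.1 from a result about the general pair (1.1). Let $\kappa_t(x)$ be the least nonnegative number such that both $\nabla^2\log\rho_t(x)$ and the symmetric part of $\nabla v_t(x)$ are at most $\kappa_t(x)I$. Define
$$
V=\tau(\kappa+|u|^2),\qquad \Lambda=\inf_{a\ge0}\Big\{\sqrt a+\|(V-a)_+\|_*\Big\}.
$$

**Theorem 2.4.** *Let $\varphi$ be a measurable function with regular gradient and $e$ a regular field, such that $\operatorname{div}(\rho_t(u_t-\nabla\varphi_t-e_t))=0$ for all $t$. Then*
$$
\mathrm{TV}(\rho_T,\hat\rho_T)\le18\,(1+\Lambda)\,\|\varphi\|_*+4\Big(\iint|e|^2\Big)^{1/2}.
$$

**Remark 2.5.** Suppose $\tau\kappa\le K$, and put $S_p^p=\iint|\sqrt\tau\,u|^p/\tau$. Two choices of $a$ give
$$
\Lambda\le\sqrt K+S_4^2\qquad\text{and}\qquad\Lambda\le\sqrt K+\sup\sqrt\tau\,|u| .
$$
The field $e$ accommodates any part of the drift error that is already small in $L^2$. The theorem also applies when $u$ is not a gradient. Its $\rho_t$-divergence-free part then enters only through $\Lambda$.

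Our last upper bound contains no space derivative of the error. For a measure $\mu$, set
$$
\mathrm{err}(\mu)^2=\int(e^\varphi-1)^2(1+e^{-\varphi})\,d\mu .
$$
The integrand is $2\varphi^2+O(|\varphi|^3)$ near zero.

**Theorem 2.6.** *Let $\mathcal X$ be a torus, $u=\nabla\varphi$, $w=e^\varphi$ and $r=(w-1)\rho$.*

*(i) If $\varphi$ is continuously differentiable in time, then*
$$
\mathrm{TV}(\rho_T,\hat\rho_T)\le2\Big(\iint\frac{(w-1)^2}{w}|v|^2\Big)^{1/2}+\frac12\Big(\|r_0\|_1+\|r_T\|_1+\int_0^T\|\partial_tr_t\|_1\,dt\Big).
$$

*(ii) Let $b=-\nabla U$ and $\varphi=U-\hat U$ be independent of time. Let $\nu\propto e^{-U}$ be the Gibbs measure, and assume $\rho_0\le M\nu$. Define*
$$
\Sigma_T=\int_0^T\Big|\nabla\log\frac{\rho_t}{\nu}\Big|^2\rho_t\,dt,\qquad\bar\rho_T=\frac1T\int_0^T\rho_t\,dt,\qquad \ell=1+\log M+\log_+\!\int w\,d\nu .
$$
*Then for every $T>0$,*
$$
\mathrm{TV}(\rho_T,\hat\rho_T)\le2\,\mathrm{err}(\Sigma_T)+2\sqrt\ell\,\mathrm{err}(\bar\rho_T)+\tfrac12\mathrm{err}(\rho_T).
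$$
*In particular,*
$$
\sup_{T>0}\mathrm{TV}(\rho_T,\hat\rho_T)\le2\,\mathrm{err}(\Sigma_\infty)+3\sqrt{M\ell}\,\mathrm{err}(\nu).
$$

**Remark 2.7.** The total mass of $\Sigma_\infty$ is at most $\log M$, however slowly the process mixes. The additive constant in $\hat U$ may be chosen freely. Part (i) covers annealing with a learned potential, where $\varphi_t=\beta_t(U-\hat U)$. In that case $\partial_tr=(w-1)\partial_t\rho+\beta_t'(U-\hat U)w\rho$, which involves only values of the error.

We first derive the results on diffusion models from Theorem 2.4.

**Proof of Theorem 2.1.** For each label $y$, apply Theorem 2.4 with $s=s_1-t$ and $\rho_t=p_s(\cdot|y)$. Then $\tau=s-s_0\le s$, $v=\nabla\log\rho_t$ and $u=-2\nabla\delta_s$. Expectations below include the average over the label. Put
$$
J=\log(s_1/s_0),\qquad \tau_0=s_0\varepsilon^2/G^2,\qquad \xi_s=s|\nabla\delta_s|^2/G^2 .
$$
Choose $(\varphi,e)=(-2\delta_s,0)$ when $\tau\ge\tau_0$, and $(\varphi,e)=(0,u)$ otherwise. Since $\mathbb E\xi_s\le1$,
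$$
\mathbb E\|\varphi\|_*^2\le4\varepsilon^2\log\frac{s_1}{\tau_0}\le8L\varepsilon^2,\qquad \mathbb E\iint|e|^2\le\frac{4G^2\tau_0}{s_0}=4\varepsilon^2. \tag{2.3}
$$

Let $Q_s=\mathbb E[|Z|^2\mid X^s,Y]$. By (A.3), $s\kappa\le Q_s/2$. Hence $V\le(\tau/s)V'$, where $V'=Q_s/2+4G^2\xi_s$. As $\tau\le s$, we also have $(V-a)_+\le(\tau/s)(V'-a)_+$, and so
$$
\mathbb E\|(V-a)_+\|_*^2\le\int_{s_0}^{s_1}\mathbb E(V'-a)_+^2\,\frac{ds}s .
$$
Take $a=a_1+4G^2a_2$, with $a_1=d+2\log(1+J)$ and $a_2=\log(G^4(1+J))$. We use the inequalities $x_+^2\le3e^{x/2}$ and $x_+^2\le e^x$, Jensen's inequality, and $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. They give
$$
\mathbb E(Q_s/2-a_1)_+^2\le\frac3{1+J},\qquad16G^4\,\mathbb E(\xi_s-a_2)_+^2\le\frac{32}{1+J}.
$$
Thus $\mathbb E\|(V-a)_+\|_*^2\le70$, while $\sqrt a\le C(\sqrt d+G\sqrt L)$. Theorem 2.4, (2.3) and the Cauchy–Schwarz inequality over the label give the result. Under the Hessian bound we have $s\kappa\le K$, and we take $a_1=K$ instead. ∎

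**Proof of Corollary 2.2.** By Bayes' formula we may take $\delta_s=\log(q_s/\hat q_s)$. Then $\delta_s\le\log(1/\gamma)$ and $\mathbb Ee^{-\delta_s}=1$. We use the classical inequality
$$
x^2\le(2+x_+)(e^{-x}-1+x).
$$
It follows from Taylor's formula for $x\le0$, and from $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. It yields $\mathbb E\delta_s^2\le(2+\log(1/\gamma))\varepsilon_0^2$.

By (A.3), $\sqrt{2s}\,\nabla\log q_s=\mathbb E[Z|X^s]-\mathbb E[Z|X^s,Y]$. Therefore
$$
s|\nabla\delta_s|^2\le2G_0^2+2\,\mathbb E[|Z|^2\mid X^s]+2\,\mathbb E[|Z|^2\mid X^s,Y].
$$
By convexity, the exponential moment in Theorem 2.1 is at most
$$
e^{2G_0^2/G^2}\,\mathbb Ee^{4|Z|^2/G^2}\le e^{(2G_0^2+8d)/G^2}\le2 .\qquad∎
$$

### 2.1 Proof of Theorem 2.4

Fix a test function $g$ and a number $a\ge0$. Set
$$
N^2=\iint|\nabla g|^2,\qquad\theta=\|(V-a)_+\|_*,\qquad R=\sqrt{1+3a}\,N+\tfrac92\theta .
$$
These quantities are finite by regularity. We first control second derivatives of $g_t$ under the true marginals.

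**Lemma 2.8.** *We have $\|\tau\mathcal Ag\|_*\le R$ and $\|\tau|\nabla g|^2\|_*\le\frac32R$.*

**Proof.** Let $n(t)=\int|\nabla g_t|^2d\rho_t$ and $W=\iint V|\nabla g|^2$. Commuting $D_t$ with the gradient gives
$$
D_t|\nabla g|^2=2\nabla g\cdot\nabla D_tg-2\nabla v(\nabla g,\nabla g).
$$
By (2.1) and integration by parts,
$$
\begin{aligned}
n'(t)&=2\int\mathcal Ag\,(\mathcal Ag+u\cdot\nabla g)\,d\rho_t-2\int\nabla v(\nabla g,\nabla g)\,d\rho_t\\
&\ge\int(\mathcal Ag)^2\,d\rho_t-\int(|u|^2+2\kappa)|\nabla g|^2\,d\rho_t .
\end{aligned}
$$
Multiply by $\tau$ and integrate. Since $\int_0^T\tau n'(t)\,dt=N^2-Tn(0)\le N^2$, we get
$$
\|\tau\mathcal Ag\|_*^2\le N^2+2W .
$$
Bochner's formula (A.2) then gives $\|\tau\nabla^2g\|_*^2\le N^2+3W$. Write $R_0^2=N^2+3W$, so that both norms are at most $R_0$.

Next, integrating by parts once more,
$$
\int|\nabla g|^4\,d\rho_t=-\int g\,\big(|\nabla g|^2\mathcal Ag+2\nabla^2g(\nabla g,\nabla g)\big)\,d\rho_t .
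$$
Multiply by $\tau$, integrate in time, and use $|g|\le1/2$ with the Cauchy–Schwarz inequality. This gives
$$
\|\tau|\nabla g|^2\|_*\le\tfrac12\|\tau\mathcal Ag\|_*+\|\tau\nabla^2g\|_*\le\tfrac32R_0 .
$$
Finally, $V\le a+(V-a)_+$ implies
$$
W\le aN^2+\theta\,\|\tau|\nabla g|^2\|_*\le aN^2+\tfrac32\theta R_0 .
$$
Hence $R_0^2\le(1+3a)N^2+\frac92\theta R_0$, and therefore $R_0\le R$. ∎

It remains to bound $N$. Under the learned marginals this would follow at once from Itô's formula. Under the true marginals we close the estimate by using the smallness of $\varphi$ a second time.

**Proof of Theorem 2.4.** Write $\varepsilon=\|\varphi\|_*$, which we may assume finite, and $\eta^2=\iint|e|^2$. For $F=g_t$ or $F=g_t^2$, the hypothesis gives
$$
\int u\cdot\nabla F\,d\rho_t=-\int\varphi\,\mathcal AF\,d\rho_t+\int e\cdot\nabla F\,d\rho_t. \tag{2.4}
$$
We use (2.1), the identity $\int\mathcal Ag\,d\rho_t=0$, and Lemma 2.8 to obtain
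$$
\Big|\iint D_tg\Big|=\Big|\iint u\cdot\nabla g\Big|\le\varepsilon R+\eta N. \tag{2.5}
$$
Also by (2.1),
$$
\frac d{dt}\int g_t^2\,d\rho_t=2\int|\nabla g_t|^2\,d\rho_t-\int u\cdot\nabla(g_t^2)\,d\rho_t .
$$
Here $0\le g^2\le1/4$, $|\nabla(g^2)|\le|\nabla g|$ and $|\mathcal A(g^2)|\le|\mathcal Ag|+2|\nabla g|^2$. Integrating in time and using (2.4) and Lemma 2.8,
$$
2N^2\le\tfrac14+4\varepsilon R+\eta N. \tag{2.6}
$$

Let $\omega=\varepsilon\sqrt{1+3a}+\frac92\varepsilon\theta+\eta$, so that $\varepsilon R+\eta N\le\omega\max\{1,N\}$. Suppose $\omega\le1/4$. If $N>1$, then (2.6) gives $2N^2\le\frac14+N$, which is impossible. So $N\le1$, and (2.5) is at most $\omega$.

If $\omega>1/4$, the total variation is trivially at most $4\omega$. In both cases, (2.2) gives
$$
\mathrm{TV}(\rho_T,\hat\rho_T)\le4\omega\le18\varepsilon(1+\sqrt a+\theta)+4\eta .
$$
We conclude by optimizing over $a$. ∎

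### 2.2 Preliminaries for the proof of Theorem 2.6

**Reweighting the marginals.** Let $m=w\rho=\rho+r$. Under this reweighting, the gradient of the error cancels exactly.

**Proposition 2.9.** *In the setting of Theorem 2.6, let $\Gamma^2=\iint(w-1)^2|v|^2/w$. Suppose that*
$$
\Big|\int_0^T\!\!\int r\,\partial_tF\,dx\,dt\Big|\le B
$$
*for $F=g_t$ and for $F=g_t^2$, for every test function $g$. Then $\mathrm{TV}(\rho_T,\hat\rho_T)\le B+2\Gamma$.*

**Proof.** We may assume $B,\Gamma\le1$. Since $\nabla m=m(\nabla\log\rho+\nabla\varphi)$, integration by parts gives
$$
\int\big(\partial_tF+\Delta F+(b+\nabla\varphi)\cdot\nabla F\big)\,m\,dx=\int D_tF\;m\,dx. \tag{2.7}
$$
The expression in parentheses is $0$ for $F=g_t$, and is $2|\nabla g_t|^2$ for $F=g_t^2$.

Put $N_m^2=\iint w|\nabla g|^2$. For both choices of $F$ we have $|\nabla F|\le|\nabla g|$, so
$$
\Big|\int_0^T\!\!\int r\,D_tF\,dx\,dt\Big|\le B+\Gamma N_m .
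$$
Substitute $m=\rho+r$ on the right of (2.7) and integrate in time. With (2.1), this yields
$$
\Big|\iint D_tg\Big|\le B+\Gamma N_m,\qquad2N_m^2\le\tfrac14+B+\Gamma N_m .
$$
The second inequality forces $N_m\le2$. The first then proves the claim. ∎

**Time derivatives of a reversible semigroup.** The next lemma bounds $B$ uniformly in $T$. We will apply it to both the true and the learned potential.

**Lemma 2.10.** *Let $P_t=e^{t\mathcal L}$, where $\mathcal L=\Delta-\nabla U\cdot\nabla$ on a torus, and let $\nu\propto e^{-U}$.*

*(i) Let $\mu_t$ be the marginals started from a smooth positive density $\mu_0$. For every smooth $f$,*
$$
\Big|t\int f\,\partial_t\mu_t\,dx\Big|^2=\Big|\int t\mathcal LP_tf\,d\mu_0\Big|^2\le\frac12\mathrm H(\mu_0|\nu)\int f^2\,d\mu_t .
$$

*(ii) Let $f$ be smooth with $|f|\le1/2$. If $0\le m\le M'\nu$ with $M'\ge1$, then*
$$
4\int(t\mathcal LP_tf)^2\,dm\le m(\mathcal X)\log M'+\sqrt2 .
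$$

**Proof.** (i) For each $s\in[0,t]$, reversibility gives
$$
\int\mathcal LP_tf\,d\mu_0=\int\mathcal LP_{t-s}f\,d\mu_s=-\int\nabla\log\frac{\mu_s}\nu\cdot\nabla P_{t-s}f\,d\mu_s .
$$
Integrate over $s$ and apply the Cauchy–Schwarz inequality. By (A.4), the square of the first factor is at most $\mathrm H(\mu_0|\nu)$. The square of the second is at most $\frac12\int f^2d\mu_t$, because
$$
\frac d{ds}\int(P_{t-s}f)^2\,d\mu_s=2\int|\nabla P_{t-s}f|^2\,d\mu_s .
$$

(ii) Let $\zeta=t\mathcal LP_tf$. Apply (i) with $\mu_0\propto e^{\lambda\zeta}\nu$, and write $H=\mathrm H(\mu_0|\nu)$. Then
$$
\log\int e^{\lambda\zeta}d\nu=\lambda\int\zeta\,d\mu_0-H\le|\lambda|\sqrt{H/8}-H\le\frac{\lambda^2}{32}.
$$
Exponentiating and averaging over $\lambda\sim\mathcal N(0,8)$ gives $\int e^{4\zeta^2}d\nu\le\sqrt2$. It remains to integrate the inequality $4\zeta^2\le\log M'+e^{4\zeta^2}/M'$ against $m$. ∎

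### 2.3 Proof of Theorem 2.6

For (i), integrate by parts in time in the hypothesis of Proposition 2.9 and use $|F|\le1/2$.

For (ii), note that $v=-\nabla\log(\rho/\nu)$, so $\Gamma\le\mathrm{err}(\Sigma_T)$. Write $\varepsilon=\mathrm{err}(\bar\rho_T)$. We may assume $\varepsilon\le1$, which gives $\int w\,d\bar\rho_T\le2$.

Let $F$ be $g_t$ or $g_t^2$, so that $|F|\le1/2$ and $|\partial_tF|\le|\partial_tg|$. Write $1=\tau/T+t/T$, and integrate by parts in time in the second term only:
$$
\begin{aligned}
\int_0^T\!\!\int r\,\partial_tF\,dx\,dt={}&\frac1T\iint(w-1)\,\tau\partial_tF+\int(w-1)F_T\,d\rho_T\\
&-\frac1T\iint(w-1)F-\frac1T\int_0^Tt\int(w-1)F_t\,\partial_t\rho_t\,dx\,dt .
\end{aligned}
$$
In absolute value, the second term is at most $\mathrm{err}(\rho_T)/2$ and the third is at most $\varepsilon/2$.

For the fourth term, apply Lemma 2.10(i) to the true dynamics at each fixed $t$, with $f=(w-1)F_t$. Since $\mathrm H(\rho_0|\nu)\le\log M$, this term is at most $\varepsilon\sqrt{(\log M)/8}$.

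For the first term we use the learned dynamics, whose Gibbs measure is $\hat\nu=w\nu/\int w\,d\nu$. From $\rho_t\le M\nu$ we get $m_t\le e^{\ell-1}\hat\nu$. Moreover $\tau\partial_tg_t=-\tau\hat{\mathcal L}\hat P_\tau g$. Lemma 2.10(ii) gives
$$
\frac1T\iint w\,(\tau\partial_tg)^2\le\frac{2(\ell-1)+\sqrt2}4\le\frac\ell2 .
$$
By the Cauchy–Schwarz inequality, the first term is at most $\varepsilon\sqrt{\ell/2}$.

Proposition 2.9 therefore applies with $B=\frac12\mathrm{err}(\rho_T)+2\sqrt\ell\,\varepsilon$. The uniform bound follows from $\Sigma_T\le\Sigma_\infty$ and $\rho_T,\bar\rho_T\le M\nu$. ∎

## 3 Lower bounds

**Overview.** A small energy error can displace mass in three ways: as a travelling wave, as a moving wall, or as a thin fixed barrier. Each shows that one feature of the results in Section 2 is necessary.

### 3.1 A travelling wave

**Proposition 3.1.** *There is an absolute constant $G_*$ with the following property. Let $d\ge1$, $G\ge G_*$ and $0<\varepsilon\le1$. For the data $X^0=0$ and $[s_0,s_1]=[1,2]$, there is an energy satisfying the assumptions of Theorem 2.1, with $|\delta_s|\le\varepsilon$ everywhere, such that*
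$$
\mathrm{TV}(p_{s_0},\hat p)\ge c\min\{1,G\varepsilon\}.
$$

**Proof.** Decreasing $\varepsilon$ if necessary, assume $G\varepsilon\le1$. Put $k=G/\varepsilon$, $t=2-s$, and
$$
\delta_s(x)=-\frac\varepsilon2\sin(kx_1-k^2t).
$$
Then $s|\nabla\delta_s|^2\le G^2/2$, so the assumptions hold. Only the first coordinate is affected, and we drop the others.

Here $b_t(x)=-x/(2-t)$. Run both processes with the same initial point and the same Brownian motion. With $\vartheta_t=k\hat X_t-k^2t$ and $\alpha_{t,r}=(2-t)/(2-r)$,
$$
\hat X_t-X_t=G\int_0^t\alpha_{t,r}\cos\vartheta_r\,dr. \tag{3.1}
$$

Let $\mathcal M\psi=\psi''-\psi'+\varepsilon\cos(\vartheta)\psi'$. For $\psi_1=(\cos\vartheta+\sin\vartheta)/2$,
$$
\mathcal M\psi_1=-\cos\vartheta+\frac\varepsilon4+\frac\varepsilon4(\cos2\vartheta-\sin2\vartheta).
$$
Choose a trigonometric polynomial $\psi_2$ with $\psi_2''-\psi_2'=-(\cos2\vartheta-\sin2\vartheta)/4$. Then $\psi=\psi_1+\varepsilon\psi_2$ satisfies
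$$
\cos\vartheta=\frac\varepsilon4-\mathcal M\psi+\varepsilon^2\cos(\vartheta)\psi_2'. \tag{3.2}
$$
By Itô's formula,
$$
\mathcal M\psi(\vartheta_r)\,dr=k^{-2}\,d\psi(\vartheta_r)-k^{-1}\psi'(\vartheta_r)\big(b_r(\hat X_r)\,dr+\sqrt2\,dB_r\big).
$$

Let $m_*=\sup_t\mathbb E|\hat X_t-X_t|$, which is finite by (3.1). Insert the last two displays into (3.1), and integrate the $d\psi$ term by parts. Using $G/k=\varepsilon$ and $G\varepsilon^2\le\varepsilon$, we find
$$
\mathbb E\Big|\hat X_t-X_t-\frac{G\varepsilon}4\int_0^t\alpha_{t,r}\,dr\Big|\le C\varepsilon(1+m_*).
$$
In particular $m_*\le1+C\varepsilon(1+m_*)$. Since $\varepsilon\le1/G_*$, this gives $m_*\le3$ for $G_*$ large.

Consequently $\mathbb E|\hat X_1-X_1-h|\le C\varepsilon$, where $h=G\varepsilon(\log2)/4$. As $X_1\sim\mathcal N(0,2)$,
$$
\mathbb E\sin\hat X_1-\mathbb E\sin X_1\ge e^{-1}\sin h-C\varepsilon\ge cG\varepsilon
$$
for $G_*$ large enough. ∎

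### 3.2 A moving wall

**Proposition 3.2.** *Let $n\ge1$ be an integer, and let $\lambda$ exceed an absolute constant. On $\mathbb R/2\pi n\mathbb Z$, take $b=0$, $\rho_0$ uniform and $T=1$, so that $\kappa=0$. There is $u=\nabla\varphi$ such that, for all $p\ge2$,*
$$
\mathrm{TV}(\rho_1,\hat\rho_1)\ge\frac cn,\qquad\|\varphi\|_*^2\le\frac{C\log^3\lambda}{n\lambda^2},\qquad S_p^p\le\frac{C^p\lambda^{p-2}\log\lambda}n .
$$

In these examples $\|\varphi\|_*S_4^2\le C(\log\lambda)^2/n$, so Theorem 2.4 is attained up to a factor $\log^2\lambda$.

For $2\le p<4$, take $n=\lceil\lambda^{p-2}\log\lambda\rceil$. Then $S_p\le C$, whereas
$$
\frac{\mathrm{TV}(\rho_1,\hat\rho_1)}{\|\varphi\|_*}\ge\frac{c\,\lambda^{2-p/2}}{\log^2\lambda}\longrightarrow\infty .
$$
The fourth moment is thus the threshold for a linear rate.

**Proof.** Fix a smooth $\Phi$ supported in $[-2,2]$ with $\Phi'=2$ on $[0,1]$. Let $\eta=2(\log\lambda)/\lambda$. For $t\le1/\lambda$, let $\varphi_t$ be the periodization of
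$$
x\mapsto\lambda\eta\,\Phi\big((x-\lambda t)/\eta\big),
$$
and set $\varphi_t=0$ afterwards. Then $|\varphi|\le C\log\lambda$ and $|u|\le C\lambda$. Both vanish outside a set of $\rho_t\,dt$-measure $C(\log\lambda)/(n\lambda^2)$, on which $\tau\in[1/2,1]$. This proves the two upper bounds.

Lift the processes to $\mathbb R$. Start them at the same point $x$ and drive them by the same Brownian motion.

Suppose first that $x\in(0,1)$, and take $\lambda$ so large that $\eta<x$. The process $\hat X_t-\lambda t$ has generator $\partial^2+\lambda\partial$ on $[0,\eta]$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$
f(y)=e^{-\lambda y}\chi(\lambda(\eta-y)).
$$
Then $f(0)=1$ and $f=0$ on $[\eta,\infty)$. On $[0,\eta]$ we have $|f''+\lambda f'|\le C\lambda^2e^{-\lambda\eta}=C$. By Dynkin's formula, $\hat X_t-\lambda t$ reaches $0$ by time $1/\lambda$ with probability at most $C/\lambda$. Outside this event, $\hat X_{1/\lambda}\ge1$.

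On the other hand, the drift vanishes on $(1+2\eta,2)$. The probability of crossing a fixed subinterval of this region within time $1/\lambda$ therefore tends to zero. Hence $\hat X_{1/\lambda}\to1$ and $X_{1/\lambda}\to x$ in probability, uniformly in $n$.

If instead $x$ is at distance $z>0$ from $[0,1]$ on the circle, the two processes agree unless $\sqrt2\sup_{t\le1/\lambda}|B_t|\ge z-2\eta$. The integral of this probability over all such $x$ is $O(\lambda^{-1/2})$. By dominated convergence, uniformly in $n$,
$$
2\pi n\,\big(\mathbb E\sin\hat X_{1/\lambda}-\mathbb E\sin X_{1/\lambda}\big)\longrightarrow\int_0^1(\sin1-\sin x)\,dx>0 .
$$
During the remaining time, both expectations are multiplied by $e^{-(1-1/\lambda)}\ge e^{-1}$. ∎

**Remark 3.3.** The dependence of Theorem 2.4 on $\kappa$ is also sharp. On $\mathbb R$, take $T=1$, $K\ge2$, $b(x)=Kx$, $\rho_0=\mathcal N(0,1/K)$ and $\varphi_t(x)=x\mathbf 1_{t\le1/K}$. Both processes are Gaussian with variance $(2e^{2Kt}-1)/K$. Hence $\kappa\le2K$, $|u|\le1$ and $\|\varphi\|_*\le C/K$. The final means differ by $e^K(1-e^{-1})/K$, so
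$$
\mathrm{TV}(\rho_1,\hat\rho_1)\ge c/\sqrt K\ge c'\sqrt K\,\|\varphi\|_* .
$$

### 3.3 Thin barriers

**Proposition 3.4.** *On $\mathbb R/2\pi\mathbb Z$ there are two sequences of examples for Theorem 2.6(ii), each with $M=3/2$, $\varphi\le0$ and $\mathrm{TV}(\rho_T,\hat\rho_T)\ge c$.*

*(i) In the first, $U=0$, $T=1$, $\rho_0$ is fixed, and $\int(e^{\theta|\varphi|}-1)\,dx\to0$ for a prescribed $\theta\in(0,1)$.*

*(ii) In the second, $|\varphi|\le C$ and $\nu(\varphi\ne0)\to0$.*

In (i), the measures $\Sigma_1$, $\bar\rho_1$ and $\rho_1$ have fixed bounded densities. The growth $e^{|\varphi|}$ of the loss as $\varphi\to-\infty$ thus cannot be replaced by $e^{\theta|\varphi|}$. In (ii), every term of the bound except $\mathrm{err}(\Sigma_T)$ tends to zero, so that term cannot be omitted.

**Proof.** For $\eta\le1/10$, let $I_\eta$ be the set of points within distance $\eta$ of $\{0,\pi\}$. Choose a smooth even function $\chi_\eta$ with values in $[0,1]$, equal to $1$ on $I_\eta$ and to $0$ outside $I_{2\eta}$. Choose a smooth odd function $\sigma_\eta$, equal to $\operatorname{sign}(\sin x)$ outside $I_\eta$, with $|\sigma_\eta|\le1$ and $|\sigma_\eta'|\le2/\eta$.

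If $\hat U$ vanishes outside $I_{1/5}$ and $\hat U\ge h$ on $I_\eta$, then (A.5) gives
$$
\|\hat P_T\sigma_\eta-\sigma_\eta\|_{L^2(\hat\nu)}^2\le16\,Te^{-h}/\eta. \tag{3.3}
$$

(i) Take $\rho_0=(1+\frac12\sin x)/2\pi$ and $\hat U=\beta\log(1/\eta)\,\chi_\eta$, where $1<\beta<1/\theta$. As $\eta\to0$,
$$
\int(e^{\theta|\varphi|}-1)\,dx\le8\eta^{1-\theta\beta}\to0 .
$$
The right side of (3.3) also tends to zero, and $\hat\nu\ge1/2\pi$ outside $I_{2\eta}$. Hence $\int\sigma_\eta\,d\hat\rho_1\to1/\pi$. Since $\rho_1=(1+\frac1{2e}\sin x)/2\pi$, we have $\int\sigma_\eta\,d\rho_1\to1/(e\pi)$.

(ii) Let $\sigma=\sigma_{1/20}$ and $a=\log64000$. Take
$$
U=h\chi_{1/10},\qquad\hat U=U+a\chi_{1/20},\qquad\rho_0=(1+\sigma/2)\nu,\qquad T=2e^h,
$$
and let $h\to\infty$. The error is supported in $I_{1/10}$, and $\nu(I_{1/10})\to0$.

By Appendix A, the true spectral gap is at least $e^{-h}$. Since $\int\sigma\,d\nu=0$, this gives $\int\sigma\,d\rho_T\le e^{-2}/2$.

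By (3.3) with height $h+a$, we have $\|\hat P_T\sigma-\sigma\|_{L^2(\hat\nu)}\le1/10$. Outside $I_{1/10}$ we have $\rho_0\le\frac32\hat\nu$. Therefore
$$
\int\sigma\,d\hat\rho_T\ge\int\sigma\,d\rho_0-\frac3{20}-o(1)=\frac7{20}-o(1),
$$
and $7/20>e^{-2}/2$. ∎

## 4 Discussion

A stochastic sampler can be accurate while its drift is not. When the energy error varies freely in time, the sampling error is linear in it as soon as the drift error has a bounded fourth moment. When the energy error is fixed in time, no bound on the forces is needed, provided the error is also measured where entropy is dissipated. In both cases a guarantee on learned values gives a guarantee on samples, with no step of gradient estimation in between.

### 4.1 Prospects for future work

**Theoretical directions.** Theorem 2.1 is sharp up to logarithms for large $G\ge\sqrt d$. We have not shown that $\sqrt d$ is needed for diffusion models when $G\ll\sqrt d$, since Remark 3.3 concerns a general drift. For $2\le p<4$ we rule out a linear rate but do not determine the exact one.

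**Methods and algorithms.** Our results concern continuous time. It remains to find the largest step size for which a discretized sampler keeps this robustness. Theorem 2.6 also suggests validating a learned potential under $\Sigma_\infty$, which raises the question of how to sample that measure efficiently.

## Appendix A: Background on diffusions

**The backward equation.** For a regular drift and a test function $g$, the function $g_t$ has bounded space derivatives of all orders. It is piecewise $C^1$ in time and solves
$$
\partial_tg+\Delta g+(b+u)\cdot\nabla g=0 .
$$
This follows by differentiating the stochastic flow [16], and it is the first identity in (2.1).

The laws $\rho_t$ have moments of all orders, and $\nabla\log\rho_t$ grows at most linearly. For smooth functions with polynomially growing derivatives, integration by parts therefore gives
$$
\int f\,\mathcal A_th\,d\rho_t=-\int\nabla f\cdot\nabla h\,d\rho_t. \tag{A.1}
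$$
Together with Itô's formula, this gives the second identity in (2.1). The integrated Bochner formula [2] reads
$$
\int(\mathcal A_tf)^2\,d\rho_t=\int\Big(|\nabla^2f|^2-\nabla^2\log\rho_t(\nabla f,\nabla f)\Big)\,d\rho_t, \tag{A.2}
$$
where $|\nabla^2f|$ is the Frobenius norm.

**Gaussian smoothing.** Differentiation under the integral gives
$$
\nabla\log p_s(x)=-\frac{\mathbb E[Z\mid X^s=x]}{\sqrt{2s}},\qquad\nabla^2\log p_s(x)=\frac{\operatorname{Cov}(Z\mid X^s=x)-I}{2s}. \tag{A.3}
$$
The same formulas hold conditionally on a label. Higher derivatives are rescaled posterior cumulants of $X^0$. For compactly supported data, $\nabla\log p_s$ is therefore regular on $[s_0,s_1]$.

**Langevin semigroups on a torus.** We use the following facts from [2]. The maximum principle preserves the bound $\mu_t\le M\nu$, and
$$
\frac d{dt}\mathrm H(\mu_t|\nu)=-\int\Big|\nabla\log\frac{\mu_t}\nu\Big|^2d\mu_t. \tag{A.4}
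$$
The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give
$$
\|P_tf-f\|_{L^2(\nu)}^2\le t\int|\nabla f|^2\,d\nu. \tag{A.5}
$$
Finally, adding a potential of oscillation $h$ decreases the spectral gap by a factor of at most $e^h$ [12, 2]. The gap of the Laplacian on $\mathbb R/2\pi\mathbb Z$ is $1$.
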